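# Welfare of Dynamic NEM Energy Communities under Utility Cost Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic NEM maximizes the welfare of an energy community and leaves no member worse off, as long as the utility's rates are held fixed. We ask whether the gain survives once the utility resets its rates to recover a fixed cost. Installed solar is given, and exports are credited at the wholesale price. With heterogeneous preferences, recovery through the retail rate takes back at least the whole gain if utility sales fall with price at a relative rate of at least $\alpha$ and shared energy falls at a relative rate of at most $2\alpha$. The factor two is sharp. For proportional, inelastic demands and solar output driven by an independent common factor of bounded density, we characterize when no community in any population can raise total welfare. With linear demand, this happens exactly when the density is nonincreasing. In the same model, with a nonincreasing density, recovery through the fixed charge multiplies the deadweight loss by at most $4/3$, and the optimal fee on shared energy is at least half of the retail markup in the limit of a small fixed cost. Both constants are best possible.

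## I. Introduction

Energy communities let neighbors net their consumption and generation behind one revenue meter. Under net energy metering (NEM), the utility sells at a retail rate and buys at a lower export rate, so every kilowatt-hour shared inside the community saves the difference. The Dynamic NEM mechanism of Alahmed and Tong [1] realizes this opportunity with a single internal price. It maximizes the community's welfare and gives each member at least its standalone surplus.

The same rate difference pays for the utility's network. A regulated utility that loses this revenue will collect it again, from members and nonmembers alike. The outcome is not a pure transfer. Sharing creates real gains from trade, because neighbors who valued energy differently now face one price, while a higher retail rate suppresses useful consumption.

We study which effect is larger. Is a community that is socially optimal in the sense of [1] still good for the customers as a whole after the utility breaks even?

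### A. Related Work

Three lines of work are relevant. The first designs community payments under a given utility tariff. Chakraborty et al. [2] allocate the community's bill by cost causation, and [1] adds flexible demand and welfare optimality. Extensions cover group rationality and storage [3], operating envelopes [4], and the scheduling of flexible demands over time [5]. Their guarantees compare membership with standalone service at the same utility rates.

The second studies cost recovery with standalone prosumers [6]–[9]. We take the break-even formulation from [6], [7], which apply Ramsey pricing [10] to NEM and show numerically that welfare can fall as solar adoption grows. Demand curves that differ only in scale are used in [8].

The third, and closest, studies communities together with the grid tariff. Abada, Ehrenmann and Lambin [11] show that tariff increases and community formation can reinforce each other, with welfare effects that depend on the tariff structure. Gautier, Jacqmin and Poudou [12] give conditions under which a community's investment raises welfare, and tariffs that align its interest with society's. Cost shifting by communities is therefore known, as is the broader principle that side trades constrain nonlinear pricing [13]. The communities in [11], [12] invest in new assets. We hold assets fixed and determine the sign of the effect of efficient sharing itself. We are not aware of an earlier characterization of that sign, or of the sharp constants below.

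The elementary inequality behind our $4/3$ bound is borrowed from the analysis of selfish routing [14], [15].

### B. Summary of Results

We assume that installed solar and the utility's fixed cost are given and, except in Proposition 1, that exports earn the wholesale price. We establish the following.

- **Retail rate, general preferences.** A test on two aggregate curves, utility sales and shared energy, ensures that forming communities does not raise welfare. Its threshold of two is sharp (Theorem 1 and Corollary 1).
- **Retail rate, proportional model.** In the model of Section II-D, we give a necessary and sufficient condition on the demand shape and the solar distribution for this conclusion to hold in every population (Theorem 2).
- **Fixed charge.** In that model, with a nonincreasing solar density, communities multiply the deadweight loss by at most $4/3$ and can nearly eliminate it (Theorem 3).
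- **Sharing fee.** Under the same assumptions, the optimal fee on shared energy converges, as the fixed cost tends to zero, to an explicit fraction of the retail markup. The fraction is at least $1/2$ (Theorem 4).

## II. Problem Formulation

A utility serves a finite set of customers. Expectations are over a randomly drawn billing period. Preferences, generation and the wholesale price may be random and dependent, and demands, generation and surpluses are integrable. We write $[x]^+=\max\{x,0\}$. A set in a subscript denotes a sum, as in $g_A=\sum_{i\in A}g_i$.

### A. Customer Resources

As in [1], customer $i$ has generation $g_i\ge0$ and chooses a consumption bundle $\boldsymbol d_i$ between lower and upper limits. Its utility function $U_i$ is additive, increasing, strictly concave and continuously differentiable. Its net consumption is $z_i=\mathbf 1^\top\boldsymbol d_i-g_i$.

The utility buys and sells energy at the wholesale price $c>0$. Let $D_i(t)$ be customer $i$'s total demand at the price $c+t$. It is continuous and nonincreasing in $t$.

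### B. Community Payments

The NEM rates are

$$\pi^-=c,\qquad \pi^+=c+\tau,$$

where the regulator chooses the *markup* $\tau\in[0,\bar\tau]$. The case study in [1] also credits exports at the wholesale price.

A partition $\mathcal P$ of the customers specifies who shares a meter. A singleton is a standalone customer, and every larger block runs Dynamic NEM. By [1, Theorem 1 and Lemma 1], block $A$ attains the surplus

$$S_A(\tau)=\max\Big\{\sum_{i\in A}U_i(\boldsymbol d_i)-cz_A-\tau[z_A]^+\Big\},\tag{1}$$

and its total consumption is $\max\{D_A(\tau),\min\{g_A,D_A(0)\}\}$. The utility's expected *sales* at markup $t$ are therefore

$$I_{\mathcal P}(t)=\mathbb E\sum_{A\in\mathcal P}[D_A(t)-g_A]^+ .$$

Its expected *margin*, meaning revenue less wholesale cost, is $tI_{\mathcal P}(t)$.

A partition $\mathcal Q$ is a *merger* of $\mathcal P$ if each of its blocks is a union of blocks of $\mathcal P$. For a given merger, put

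$$I=I_{\mathcal Q},\qquad M=I_{\mathcal P}-I_{\mathcal Q}\ge0 .$$

We call $M(t)$ the *shared energy*. It is the additional energy that the merger would net out if everyone consumed at the price $c+t$.

### C. Customer Welfare and Cost Recovery

Let $W_{\mathcal P}(\tau)=\mathbb E\sum_{A\in\mathcal P}S_A(\tau)$.

**Lemma 1 (Welfare representation).** There is a constant $W^0$, independent of $\mathcal P$, such that

$$W_{\mathcal P}(\tau)=W^0-\int_0^\tau I_{\mathcal P}(t)\,dt.\qquad\square$$

At fixed rates, a merger thus gains $\int_0^\tau M\ge0$, in agreement with [1].

The utility must recover a cost $R>0$ beyond its existing fixed charges. We call $R$ *recoverable* under $\mathcal P$ if $\tau I_{\mathcal P}(\tau)=R$ for some $\tau\le\bar\tau$. The regulator picks the smallest such markup $\tau_{\mathcal P}$, which is the best one for customers. Since the utility breaks even, social welfare is $W^*_{\mathcal P}=W_{\mathcal P}(\tau_{\mathcal P})$.

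If $R$ is recoverable under $\mathcal Q$, continuity makes it recoverable under $\mathcal P$, with $0<\tau_{\mathcal P}\le\tau_{\mathcal Q}$. Lemma 1 gives

$$W^*_{\mathcal Q}-W^*_{\mathcal P}=\int_0^{\tau_{\mathcal P}}M(t)\,dt-\int_{\tau_{\mathcal P}}^{\tau_{\mathcal Q}}I(t)\,dt.\tag{2}$$

### D. The Proportional Model

The following assumptions apply only where they are named.

**(A1) Proportional demand.** $D_i(t)=b_ih(t)$ on $[0,\bar\tau]$. The shape $h$ is deterministic and continuously differentiable, with $h(0)=1$, $h>0$, $h'<0$ and $(th(t))'>0$.

**(A2) Common solar factor.** $g_i=\theta s_i$, where $\theta\ge0$ is independent of the vector of all pairs $(b_i,s_i)$. Apart from a possible atom at zero of mass less than one, $\theta$ has a bounded density $f$. Its distribution function is $F$.

The last condition in (A1) holds whenever demand is inelastic. Every such shape arises from the marginal utility $c+h^{-1}(d/b_i)$ on $[b_ih(\bar\tau),b_i]$.

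A *population* is any finite family of nonnegative integrable pairs $(b_i,s_i)$, with arbitrary joint distribution. Customers without solar have $s_i=0$.

## III. Dynamic NEM under Cost Recovery

### A. Recovery through the Retail Rate

For a continuous, positive, nonincreasing function $h$ on $[0,\bar\tau]$, put

$$r(t)=th(t),\qquad K(t)=\int_0^th(y)^2\,dy .$$

**Definition 1 (Admissible shape).** The function $h$ is *admissible* if $K/r$ is nondecreasing on $(0,\bar\tau]$.

By Lemma 3 in Appendix B, a continuously differentiable $h$ is admissible whenever $1/h$ is convex. This is Myerson's regularity condition [16]. It covers exponential demand and the linear demand produced by the quadratic utilities in [1].

**Theorem 1 (Welfare reversal).** Let $\mathcal Q$ be a merger of $\mathcal P$, and let $R$ be recoverable under $\mathcal Q$. Suppose that, for some admissible $h$, the ratio $I/h$ is nonincreasing and $M/h^2$ is nondecreasing. Then

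$$W^*_{\mathcal Q}\le W^*_{\mathcal P}.$$

The inequality is strict if $h$ is strictly decreasing and $M(\tau_{\mathcal P})>0$. $\square$

Here $h$ is only a comparison function, and customers may have unrelated demand curves. Three choices of $h$ give concrete tests.

**Corollary 1 (Three tests).** If $R$ is recoverable under $\mathcal Q$, then $W^*_{\mathcal Q}\le W^*_{\mathcal P}$ in each of the following cases.

1. Every newly formed community is always net-consuming: $D_A(\bar\tau)\ge g_A$ almost surely for all $A\in\mathcal Q\setminus\mathcal P$.
2. For some $\alpha>0$, the function $e^{\alpha t}I(t)$ is nonincreasing and $e^{2\alpha t}M(t)$ is nondecreasing.
3. Assumption (A1) holds with $1/h$ convex, and $k\widetilde M(k)$ is nondecreasing on $[1,1/h(\bar\tau)]$. Here $\widetilde M(k)$ is the value of $M(0)$ when all generation is multiplied by $k$.

In case 2, the constant 2 cannot be replaced by any larger number. $\square$

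Case 3 needs no independence between loads and sunshine. It asks only that enlarging all solar arrays by one percent not reduce the shared energy by more than about one percent.

The next result identifies exactly when the reversal holds for every population.

**Theorem 2 (Characterization).** Fix $h$ and $F$ as in (A1) and (A2). The following are equivalent.

1. For every population, every merger $\mathcal Q$ of a partition $\mathcal P$, and every $R$ recoverable under $\mathcal Q$, we have $W^*_{\mathcal Q}\le W^*_{\mathcal P}$.
2. The shape $h$ is admissible and $F$ is concave on $[0,\infty)$, that is, $f$ can be taken nonincreasing.

When these hold, the inequality is strict if $M(\tau_{\mathcal P})>0$. When they fail, some community of two members raises welfare. $\square$

#### 1) Structural Properties of the Reversal

Under condition 2, standalone metering is a best partition, so no selection or matching of members improves on it. If customers are exchangeable, all join one community, and $M(\tau_{\mathcal P})>0$, then each is strictly worse off in expectation than before. Yet by [1, Theorem 2], none gains by leaving at the prevailing rates.

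Some hypothesis on shared energy is needed. If $M(\tau_{\mathcal P})=0<M(0)$, the community costs the utility nothing, the markup is unchanged, and (2) is positive.

The reversal extends to export rates above the wholesale price under a stronger hypothesis on $M$.

**Proposition 1 (Subsidized exports).** Let $\pi^-=c+\sigma$ with fixed $\sigma\in[0,\bar\tau)$. Define $W^*$ using the smallest break-even markup in $[\sigma,\bar\tau]$. Let $R$ exceed the margin at $\tau=\sigma$ and be recoverable under $\mathcal Q$. Let $h$ be positive, nonincreasing and continuously differentiable, with $-th'(t)/h(t)$ nondecreasing and less than one. If $I/h$ is nonincreasing and $M/h$ is nondecreasing, then $W^*_{\mathcal Q}\le W^*_{\mathcal P}$. $\square$

In particular, $h\equiv1$ extends case 1 of Corollary 1 to these export rates.

#### 2) Intuitions of the Reversal

Consider a small community and a small markup, and let $\alpha_M=-M'/M$ and $\alpha_I=-I'/I$. The members gain the avoided markup plus a surplus triangle, about $\tau M(1+\alpha_M\tau/2)$. Raising the lost $\tau M$ through the retail rate costs customers about $\tau M(1+\alpha_I\tau)$. The community therefore helps only if $\alpha_M>2\alpha_I$.

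In the proportional model, a higher price changes shared energy in two ways. It shrinks the quantities traded, and it shrinks the range of solar levels at which trade occurs. Each effect contributes one factor of $h$. That range also moves toward lower solar levels, which are at least as likely when $f$ is nonincreasing. Hence $M$ falls no faster than $h^2$.

### B. Recovery through the Fixed Charge

Suppose instead that $\tau$ is held constant and the fixed charge absorbs the shortfall $R-\tau I_{\mathcal P}(\tau)$. Welfare is then $W^0-R-L_{\mathcal P}(\tau)$, where

$$L_{\mathcal P}(\tau)=\int_0^\tau\big(I_{\mathcal P}(t)-I_{\mathcal P}(\tau)\big)\,dt$$

is the *deadweight loss*. An exporting community removes the markup from its buyers. An importing community extends the markup to its sellers, who previously consumed at the efficient price $c$. Either effect can dominate, but the harm is bounded.

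**Theorem 3 (Deadweight loss).** Assume (A1) and (A2), with $F$ concave. For every merger and every $\tau\in(0,\bar\tau]$,

$$L_{\mathcal Q}(\tau)\le\tfrac43L_{\mathcal P}(\tau).$$

Over such models, the ratio $L_{\mathcal Q}/L_{\mathcal P}$ has supremum $4/3$ and infimum $0$. $\square$

### C. Recovery through a Sharing Fee

Let $\mathcal P$ now consist of singletons. Suppose that the utility also charges a fee $w\in[0,\tau]$ on each kilowatt-hour shared, so that community $A\in\mathcal Q$ pays

$$cz_A+\tau[z_A]^++w\Big(\sum_{i\in A}[z_i]^+-[z_A]^+\Big).\tag{3}$$

The choice $w=0$ is the setting of [1], and $w=\tau$ reproduces standalone service. Appendix A adapts Dynamic NEM to maximize the community's surplus under (3).

Put $\bar I=I(0)$ and $\bar M=M(0)$. With sums over $A\in\mathcal Q$ and $i\in A$, define

$$
\begin{aligned}
N_1&=\mathbb E\sum b_i\,\mathbf 1\{b_i>g_i,\ b_A>g_A\},\\
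N_2&=\mathbb E\sum b_i\,\mathbf 1\{b_i<g_i,\ b_A>g_A\},\\
N_3&=\mathbb E\sum b_i\,\mathbf 1\{b_i>g_i,\ b_A<g_A\}.
\end{aligned}
$$

These are the loads of buyers in importing communities, sellers in importing communities, and buyers in exporting communities.

**Theorem 4 (Half-markup rule).** Assume (A1) and (A2), with $F$ concave and $\bar M>0$. For small $R$, let $(\tau_R,w_R)$ maximize customer welfare among tariffs $0\le w\le\tau\le\bar\tau$ with margin $R$. Then

$$\lim_{R\downarrow0}\frac{w_R}{\tau_R}=\varphi^*:=\min\Big\{1,\ \frac{\bar IN_2+\bar M(N_1+N_2)}{\bar I(N_2+N_3)+\bar MN_2}\Big\}\ \ge\ \frac12,$$

where $\varphi^*=1$ if the denominator vanishes. The constant $1/2$ is best possible. If $\bar MN_1<\bar IN_3$, then for small $R$ the communities with the optimal fee yield strictly higher welfare than standalone service. $\square$

A community that lowers welfare when sharing is free can thus raise it when sharing is only discounted.

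## IV. Numerical Results

We illustrate the results with a synthetic example that has the composition used in [1]: 24 households, 19 of them with solar. It is not fitted to data. Billing is hourly, $b_i=1$ kWh, and $h(t)=1-t$ with $t$ in dollars per kWh and $\bar\tau=0.4$. Each adopter has $s_i=s$. The factor $\theta$ is zero with probability $1/2$ and otherwise uniform on $[0,1]$.

For $s\ge24/19$, sales under standalone service and under one community are

$$I_{\mathcal P}=\frac{29}{2}h+\frac{19}{4s}h^2,\qquad I_{\mathcal Q}=12h+\frac{144}{19s}h^2 .$$

We choose $R$ so that $\tau_{\mathcal P}=0.20$. The table gives the change in customer welfare from forming the community, in dollars per household per year.

| $s$ | No cost recovery | Recovery by fixed charge | Recovery by retail rate | New markup $\tau_{\mathcal Q}$ |
|---|---|---|---|---|
| 2 | +80.3 | +0.4 | −38.3 | 0.228 |
| 4 | +122.3 | +9.3 | −42.8 | 0.243 |
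| 8 | +143.3 | +13.8 | −44.1 | 0.252 |

More than 90% of the gain at fixed rates is a transfer from the utility. Recovering it through the retail rate leaves a net loss in every row, as Theorem 2 requires.

## V. Conclusion

The guarantees of Dynamic NEM hold at given utility rates, and its effect on total welfare depends on how the utility recovers its cost. In the proportional model with admissible demand and a nonincreasing solar density, no community raises welfare when recovery is through the retail rate. A fixed charge or a sharing fee can make communities beneficial.

We have held solar capacity and network cost fixed, so any investment or network savings caused by a community must be counted separately. Theorem 4 is a limit statement, and we do not claim its bound for a general fixed cost.

## Appendix A: Dynamic NEM with a Sharing Fee

**Lemma 2 (Two-rate Dynamic NEM).** Under (3), for each community and billing period there is $u\in[0,\tau-w]$ such that the internal export rate $c+u$ and retail rate $c+u+w$ induce the community's optimal schedule. Moreover:

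- $u=\tau-w$ if $z_A>0$, and $u=0$ if $z_A<0$.
- Member $i$ consumes its demand at a price $c+t_i$ with $t_i\in[u,u+w]$, where $t_i=u+w$ if $z_i>0$ and $t_i=u$ if $z_i<0$.
- The rates are profit-neutral and individually rational.

*Proof.* The community's surplus is the minimum over $u\in[0,\tau-w]$ of

$$\sum_{i\in A}\big(U_i(\boldsymbol d_i)-(c+u)z_i-w[z_i]^+\big).$$

This function is continuous, concave in the schedule and linear in $u$, on compact convex sets. It therefore has a saddle point. Minimization over $u$ gives the first item. Maximization separates across members, and their optimality conditions give the second.

Since $uz_A=(\tau-w)[z_A]^+$, the members' payments sum to (3). Both internal rates lie in $[c,c+\tau]$, so no schedule costs a member more than it would under standalone service. $\square$

## Appendix B: Proofs

### A. Proof of Lemma 1

The optimizer of (1) at markup $t$ imports $x(t)=[D_A(t)-g_A]^+$. For $t<t'$, using each optimizer at the other markup gives

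$$-(t'-t)x(t)\le S_A(t')-S_A(t)\le-(t'-t)x(t').$$

Since $x$ is continuous, $S_A'=-x$. At $t=0$, problem (1) separates across customers, so $\sum_AS_A(0)$ does not depend on the partition. Integrating, summing and taking expectations proves the lemma. $\square$

### B. Proof of Theorem 1

Write $\tau_0=\tau_{\mathcal P}$ and $\tau_1=\tau_{\mathcal Q}$, and let $h_j,r_j,K_j$ denote values at $\tau_j$. Put

$$\mu=M(\tau_0)/h_0^2,\qquad \nu=I(\tau_1)/h_1>0 .$$

By hypothesis, $M\le\mu h^2$ on $[0,\tau_0]$ and $I\ge\nu h$ on $[0,\tau_1]$. The two break-even conditions give

$$\nu r_1=R=\tau_0I(\tau_0)+\tau_0M(\tau_0)\ge\nu r_0+\mu h_0r_0.\tag{4}$$

Admissibility gives $r_1/r_0\le K_1/K_0$, so $\mu h_0\le\nu(K_1-K_0)/K_0$. Therefore

$$\int_0^{\tau_0}M\ \le\ \mu K_0\ \le\ \frac{\nu}{h_0}\int_{\tau_0}^{\tau_1}h^2\ \le\ \nu\int_{\tau_0}^{\tau_1}h\ \le\ \int_{\tau_0}^{\tau_1}I ,$$

and (2) is nonpositive.

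If $M(\tau_0)>0$, then (4) forces $\tau_1>\tau_0$. If $h$ is also strictly decreasing, the third inequality in the chain is strict. $\square$

### C. Proof of Corollary 1

**Lemma 3 (Regular shapes are admissible).** If $h$ is positive, nonincreasing and continuously differentiable, and $1/h$ is convex, then $h$ is admissible.

*Proof.* We must show $r'(\tau)K(\tau)\le r(\tau)h(\tau)^2$ for $\tau>0$. Put $\eta=-\tau h'(\tau)/h(\tau)$, so that $r'(\tau)=(1-\eta)h(\tau)$. The claim is immediate if $\eta\ge1$. Otherwise, the tangent to $1/h$ at $\tau$ gives

$$h(t)\le\frac{h(\tau)}{1-\eta(1-t/\tau)},\qquad 0\le t\le\tau .$$

Squaring and integrating yields $K(\tau)\le\tau h(\tau)^2/(1-\eta)$, as required. $\square$

We now apply Theorem 1. In each case Lemma 3 gives admissibility.

*Case 1.* Take $h\equiv1$. Sales are nonincreasing. A new community $A$ contributes to $M(t)$ the expectation of

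$$\sum_{B}[D_B(t)-g_B]^+-(D_A(t)-g_A)=\sum_B[g_B-D_B(t)]^+,$$

where $B$ ranges over the blocks of $\mathcal P$ inside $A$. This is nondecreasing in $t$.

*Case 2.* Take $h(t)=e^{-\alpha t}$.

*Case 3.* Take the shape in (A1), and put $k=1/h(t)$, which increases with $t$. Then

$$\frac{I(t)}{h(t)}=\mathbb E\sum_{A\in\mathcal Q}[b_A-kg_A]^+\tag{5}$$

is nonincreasing, and $M(t)/h(t)^2=k\widetilde M(k)$ is nondecreasing.

Sharpness of the constant 2 is proved at the end of the next subsection. $\square$

### D. Proof of Theorem 2

**Condition 2 implies condition 1.** By (5), $I/h$ is nonincreasing. Define

$$m(k)=\mathbb E\Big(\sum_{B\in\mathcal P}[b_B-ks_B]^+-\sum_{A\in\mathcal Q}[b_A-ks_A]^+\Big).$$

Then $m\ge0$ and $m(0)=0$, so the atom of $\theta$ contributes nothing to $M$. Independence and a change of variables give

$$M(t)=h(t)\,\mathbb E\,m\big(\theta/h(t)\big)=h(t)^2\int_0^\infty m(k)f\big(kh(t)\big)\,dk.\tag{6}$$

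Both $f$ and $h$ are nonincreasing, so $M/h^2$ is nondecreasing. Theorem 1 gives condition 1 and the strict inequality.

For the converse we place one small community in a large utility.

**Lemma 4 (Small community).** Assume (A1) and (A2). Take two customers with $(b,s)=(x\pm\delta,1)$, where $0<\delta<x$, and $n$ customers with $(b,s)=(1,0)$. Let $\mathcal P$ consist of singletons, and let $\mathcal Q$ merge the first two. Fix $\tau\in(0,\bar\tau)$ and put $R=\tau I_{\mathcal P}(\tau)$. For large $n$, this $R$ is recoverable under $\mathcal Q$, and

$$\lim_{n\to\infty}\big(W^*_{\mathcal Q}-W^*_{\mathcal P}\big)=\Gamma(\tau):=\int_0^\tau M-\frac{r(\tau)}{r'(\tau)}M(\tau).$$

*Proof.* We have $I=nh+J$, where $J$ and $M$ are Lipschitz and do not depend on $n$. Since $\min r'>0$, both margins are strictly increasing for large $n$. Hence $\tau_{\mathcal P}=\tau$.

Since $n(r(\bar\tau)-r(\tau))\to\infty$, the markup $\tau_{\mathcal Q}$ exists for large $n$. It satisfies

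$$n\big(r(\tau_{\mathcal Q})-r(\tau)\big)=\tau M(\tau)+\tau J(\tau)-\tau_{\mathcal Q}J(\tau_{\mathcal Q}).$$

The right side is bounded, so $\tau_{\mathcal Q}\to\tau$. It follows that $n(\tau_{\mathcal Q}-\tau)\to\tau M(\tau)/r'(\tau)$. The last integral in (2) therefore tends to $h(\tau)\tau M(\tau)/r'(\tau)$. $\square$

**Condition 1 implies condition 2.** We use condition 1 only for the populations of Lemma 4, which also proves the theorem's last sentence. It gives $\Gamma(\tau)\le0$ for all $x,\delta,\tau$.

*Step 1: $F$ is concave.* Let $G(y)=\mathbb E[y-\theta]^+=\int_0^yF$. Then

$$M(t)=G\big((x+\delta)h(t)\big)+G\big((x-\delta)h(t)\big)-2G\big(xh(t)\big),$$

which is continuously differentiable. Put $\beta=-h'(0)>0$. Since $r(\tau)/r'(\tau)=\tau+\beta\tau^2+o(\tau^2)$,

$$\Gamma(\tau)=-\frac{\tau^2}{2}\big(M'(0)+2\beta M(0)\big)+o(\tau^2).\tag{7}$$

With $\psi(y)=2G(y)-yF(y)$, we obtain

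$$0\le M'(0)+2\beta M(0)=\beta\big(\psi(x+\delta)+\psi(x-\delta)-2\psi(x)\big).$$

Thus $\psi$ is continuous and midpoint convex on $(0,\infty)$, hence convex. In the sense of distributions, $\psi''=-yF''$, so $F''\le0$ on $(0,\infty)$. Right-continuity extends the concavity of $F$ to $[0,\infty)$.

*Step 2: $h$ is admissible.* By Step 1 we may take $f$ nonincreasing, and (A2) gives $0<f(0+)<\infty$. For the pair in Lemma 4, $m(k)=[\delta-|k-x|]^+$, whose integral is $\delta^2$.

Take $x=2\delta$ and let $\delta\downarrow0$. By (6), $M(t)/\delta^2\to f(0+)h(t)^2$ uniformly in $t$. In the limit, $\Gamma\le0$ becomes $r'K\le rh^2$, which says that $(K/r)'\ge0$. $\square$

**Sharpness in Corollary 1.** Fix $\gamma>2$. Take $h(t)=e^{-\alpha t}$, $\bar\tau<1/\alpha$, and $F(y)=y^{\gamma-1}$ on $[0,1]$. In Lemma 4, choose $x+\delta\le1$. Then $M=\kappa h^\gamma$ with $\kappa>0$.

Thus $e^{\gamma\alpha t}M(t)$ is constant, and $e^{\alpha t}I(t)$ is nonincreasing by (5). However, $M'(0)+2\alpha M(0)=(2-\gamma)\alpha\kappa<0$. By (7), the merger raises welfare for small $\tau$ and large $n$. $\square$

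### E. Proof of Proposition 1

At $\tau=\sigma$ the tariff is linear, so welfare and margin do not depend on the partition. Exports equal $\sum_A[g_A-D_A(\sigma)]^+$ for every $\tau\ge\sigma$. The argument of Lemma 1 then shows that, up to constants independent of the partition, welfare is $-\int_\sigma^\tau I_{\mathcal P}$ and the margin is $\tau I_{\mathcal P}(\tau)-\sigma I_{\mathcal P}(\sigma)$.

Put $\eta(t)=-th'(t)/h(t)$, so that $r'=(1-\eta)h>0$. The function $tM(t)=r(t)M(t)/h(t)$ is nondecreasing. Hence the margin under $\mathcal P$ is at least that under $\mathcal Q$, and the respective break-even markups satisfy $\sigma<\tau_0\le\tau_1$.

Let $\mu=M(\tau_0)/h(\tau_0)$ and $\nu=I(\tau_1)/h(\tau_1)$. Equating the margins gives

$$\mu\big(r(\tau_0)-r(\sigma)\big)\le\tau_0M(\tau_0)-\sigma M(\sigma)=\tau_1I(\tau_1)-\tau_0I(\tau_0)\le\nu\big(r(\tau_1)-r(\tau_0)\big).$$

Because $\eta$ is nondecreasing, the left side is at least $(1-\eta(\tau_0))\mu\int_\sigma^{\tau_0}h$, and the right side is at most $(1-\eta(\tau_0))\nu\int_{\tau_0}^{\tau_1}h$. Therefore

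$$\int_\sigma^{\tau_0}M\le\mu\int_\sigma^{\tau_0}h\le\nu\int_{\tau_0}^{\tau_1}h\le\int_{\tau_0}^{\tau_1}I,$$

which is the claim. $\square$

### F. Proof of Theorem 3

For a block $B$, put $x_B=b_Bh(t)/s_B$, with $F(x_B)=1$ if $s_B=0$. Differentiating $I_{\mathcal P}$ and integrating by parts gives

$$L_{\mathcal P}(\tau)=\int_0^\tau t\,|h'(t)|\;\mathbb E\sum_{B\in\mathcal P}b_BF(x_B)\,dt.\tag{8}$$

It suffices to show, for each $A\in\mathcal Q$, that

$$\sum_{B\in\mathcal P,\ B\subseteq A}b_BF(x_B)\ge\tfrac34\,b_AF(x_A).\tag{9}$$

This is immediate if $b_A=0$ or $s_A=0$. Otherwise, for $s_B>0$ let $v=x_B/x_A$, so that $b_B=v\,b_As_B/s_A$. Concavity, monotonicity and $F(0)\ge0$ give $F(x_B)\ge\min\{1,v\}F(x_A)$. Since $v\min\{1,v\}\ge v-1/4$,

$$b_BF(x_B)\ge F(x_A)\Big(b_B-\frac{b_As_B}{4s_A}\Big).$$

This also holds when $s_B=0$. Summing over $B$ proves (9).

For sharpness, let $\theta$ be uniform on $[0,1]$ and merge two standalone customers.

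- With pairs $(1/2,1)$ and $(1/2,0)$, the expectation in (8) changes from $(h+2)/4$ to $h$. The ratio of losses tends to $4/3$ as $\tau\downarrow0$.
- With pairs $(0,s)$ and $(1,0)$, where $s\ge1$, it changes from $1$ to $h/s$. The ratio tends to zero as $s\to\infty$. $\square$

### G. Proof of Theorem 4

*Step 1: reduction to deadweight loss.* Optimal schedules are unique by strict concavity, so welfare and margin are continuous in $(\tau,w)$. An optimal tariff therefore exists whenever some tariff has margin $R$.

By Lemma 2, member $i$ consumes its demand at the price $c+t_i$. The envelope argument of Lemma 1, applied to a linear price, shows that $U_i-cz_i$ is then below its maximum by $b_i\ell(t_i)$, where

$$\ell(t)=\int_0^t\big(h(y)-h(t)\big)\,dy=\tfrac12\beta t^2+o(t^2),\qquad\beta=-h'(0).$$

At margin $R$, customer welfare is thus $W^0-R-L$, where $L=\mathbb E\sum_ib_i\ell(t_i)$. The regulator minimizes $L$.

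*Step 2: expansion.* By (A2), almost surely $b_i\ne g_i$ whenever $b_i>0$, and $b_A\ne g_A$ whenever $b_A>0$. Consumption lies between $b_ih(\tau)$ and $b_i$. Hence, for a member with $b_i>0$, the signs of $z_i$ and $z_A$ equal those of $b_i-g_i$ and $b_A-g_A$ once $\tau$ is below a random positive threshold that does not depend on $w$.

By Lemma 2, $t_i$ then equals $\tau$, $\tau-w$ or $w$ on the events defining $N_1$, $N_2$ or $N_3$, respectively, and zero otherwise. Put $\varphi=w/\tau$. Dominated convergence gives, uniformly in $\varphi\in[0,1]$ as $\tau\downarrow0$,

$$\text{margin}=\tau\big(\bar I+\varphi\bar M+o(1)\big),$$

$$L=\tfrac12\beta\tau^2\big(N_1+(1-\varphi)^2N_2+\varphi^2N_3+o(1)\big).$$

Concavity gives $F(y)>0$ for all $y>0$, and $\bar M>0$ implies that some load is positive with positive probability. Hence $\bar I\ge I(\bar\tau)>0$. For each $\varphi$ and small $R$, there is therefore a tariff with margin $R$ and $\tau=O(R)$. Along any tariffs with margin $R$ and $\tau\to0$,

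$$L=\tfrac12\beta R^2\big(C(\varphi)+o(1)\big),\qquad C(\varphi)=\frac{N_1+(1-\varphi)^2N_2+\varphi^2N_3}{(\bar I+\varphi\bar M)^2}.\tag{10}$$

*Step 3: optimal markups vanish.* If $b_Ah(\bar\tau)>g_A$, community $A$ imports under every tariff. Its buyers then have $t_i=\tau$, and their $b_i$ sum to at least $b_Ah(\bar\tau)-g_A$. Thus $L\ge I(\bar\tau)\ell(\tau)$ for every tariff.

The optimal loss tends to zero by (10), and $\ell$ is strictly increasing, so $\tau_R\to0$. By (10) again, every limit point of $w_R/\tau_R$ minimizes $C$ on $[0,1]$.

*Step 4: the minimizer.* Differentiation shows that $C'(\varphi)$ has the sign of $\varphi Y-X$, where

$$X=\bar IN_2+\bar M(N_1+N_2),\qquad Y=\bar I(N_2+N_3)+\bar MN_2 .$$

A community imports no more than its buyers consume, so $N_1\ge\bar I$ and $X>0$. The unique minimizer is therefore $\varphi^*$.

Differentiating $M$ at zero gives

$$-M'(0)/\beta=(N_1+N_3)-(N_1+N_2)=N_3-N_2 .$$

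By (6), $M/h^2$ is nondecreasing, so $N_3-N_2\le2\bar M$. Hence

$$2X-Y=\bar I(N_2-N_3)+2\bar MN_1+\bar MN_2\ge2\bar M(N_1-\bar I)\ge0,$$

which proves $\varphi^*\ge1/2$.

If $\bar MN_1<\bar IN_3$, then $X<Y$ and $C(\varphi^*)<C(1)$. Since $\varphi=1$ is standalone service, (10) gives the strict improvement for small $R$.

*Step 5: sharpness.* Let $\theta$ be uniform on $[0,1]$, and take one community with pairs $(1/2\pm\delta,1)$, where $0<\delta<1/2$. Then

$$\bar I=\tfrac14,\qquad\bar M=\delta^2,\qquad N_2=\delta\big(\tfrac12-\delta\big),\qquad N_3=\delta\big(\tfrac12+\delta\big),\qquad N_1=\tfrac12-N_2 .$$

Thus $X=\delta/8+O(\delta^2)$ and $Y=\delta/4+O(\delta^2)$, so $\varphi^*\to1/2$ as $\delta\downarrow0$. $\square$
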